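\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{An Evans--Krylov Theorem for SPDEs with Nonlinear Gradient Noise and Its Application to Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fully nonlinear equation
$du=F(t,x,u,Du,D^2u)\,dt+H^k(x,u,Du)\circ dB^k$
on the torus, with a $C^3$ initial value. The operator $F$ is uniformly elliptic, concave in the Hessian and satisfies a local Lipschitz condition. The finitely many $H^k$ are arbitrary smooth functions. We prove that there is a unique $C^{2,\alpha}$ solution, for every $\alpha$ below the deterministic Evans--Krylov exponent, as long as its $C^1$ norm stays finite. Under growth conditions on $F$, the solution is global if the noise depends only on $Du$ or is a symbol of order one. The estimates are pathwise, and they fail for general driving paths of any H\"older exponent below $1/2$. As an application we obtain an optimal feedback, and a necessary and sufficient minimum principle, for uniformly parabolic SPDEs with a distributed control in the leading coefficient and uncontrolled noise of these two types.
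\end{abstract}

\section{Introduction}

The backward doubly stochastic equations of Pardoux and Peng [20] represent stochastic partial differential equations (SPDEs) whose second order part is linear and whose noise may be nonlinear in the gradient. Zhang and Shi [22] let a control act on such an SPDE, and they stress that it enters the elliptic operator. After reversing time, a model of this kind is
\begin{equation}
du=\big[\tr\big(a(t,x,v)D^2u\big)+f(t,x,u,Du,v)\big]dt+G^k(x,u,Du)\,dB^k. \tag{1.1}
\end{equation}
The maximum principles of [22] concern controls that are independent of $x$ and take values in a convex set. They do not give the existence of an optimal control.

Suppose that the controller may choose $v$ at every point and wants $u$ to be small. The best state should solve the Bellman equation
\begin{equation}
du=\min_{v\in U}\big[\tr\big(a(t,x,v)D^2u\big)+f(t,x,u,Du,v)\big]dt+G^k(x,u,Du)\,dB^k. \tag{1.2}
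\end{equation}
To read a control off (1.2), one needs $D^2u$ to exist. Without noise this is the theorem of Evans [11] and Krylov [17]. We are thus led to ask whether that theorem holds for
\begin{equation}
du=F(t,x,u,Du,D^2u)\,dt+H^k(x,u,Du)\circ dB^k,\qquad u(0)=u_0. \tag{1.3}
\end{equation}

Our main result, Theorem 12, says that it does for scalar equations on the torus. Let $F$ be uniformly elliptic, concave in $D^2u$ and locally Lipschitz in the sense of (H2) below. Let $H$ be smooth and $u_0\in C^3$. Then (1.3) has a unique $C^{2,\alpha}$ solution, which can cease to exist only if $u$ or $Du$ becomes unbounded. The noise need not be small, convex or commutative. Under either of the growth conditions (G1), (G2), the solution is global.

Lions and Souganidis [19] introduced pathwise viscosity solutions for equations of this type. See [12] for quadratic Hamiltonians depending on $x$, and [3] for pathwise control. Classical solutions have been constructed by stochastic characteristics [18], [7], [2]. That method can remove the noise globally when $H$ is affine in $Du$. Otherwise the characteristics may cross, and it gives only a short time. For quadratic $H$, Gassiat and Gess [14] bound $D^2u$ through reflected processes driven by the noise, and their bounds degenerate when those processes vanish. H\"older estimates for Hamilton--Jacobi equations with additive noise are in [6]. For divergence form equations with linear transport noise see [8] and [1]. The latter obtains global regular solutions of quasilinear equations and leaves nonlinear transport noise open. We know of no earlier Evans--Krylov theorem with noise nonlinear in the gradient.

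The difficulty is that the noise has the same scaling as the second order term. The linearized equation contains the drift $H^k_p(x,u,Du)\dot B^k$, so the Krylov--Safonov estimate does not apply. We prove that $Du$ is H\"older continuous without any Harnack inequality. Although the characteristics cross in space, they define a global flow on the space of jets $(x,u,Du)$. Composing the jet of $u$ with this flow removes $\dot B$ from the right side of the linearized equation. It follows that if $Du$ is close to the boundary of a ball containing its local range, then $u$ was almost affine a little earlier, with that slope. This can happen near only one point of the boundary, so the ball can be shrunk. Once $Du$ is H\"older continuous, the characteristics stay apart long enough for the deterministic theory to bound $D^2u$.

The characteristic flow is Kunita's [18]. The device of shrinking a ball around the range goes back to Caffarelli [4], and related alternatives for gradients appear in [9] and [16].

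Section 2 gives the assumptions and two known tools. Sections 3 and 4 contain the pathwise estimates for $Du$ and $D^2u$. Section 5 solves (1.3), and Section 6 treats the control problem. Section 7 gives two examples, the second of which shows that Brownian scaling is the borderline.

\section{Statement of the problem}

Fix $T>0$. Let $B$ be an $m$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Functions on $\T^n=(\R/2\pi\mathbb Z)^n$ are regarded as periodic functions on $\R^n$. Repeated indices are summed. We write
\[
J=(x,y,p)\in\R^n\times\R\times\R^n,\qquad \zeta=(y,p),\qquad \langle\zeta\rangle=1+|\zeta|,
\]
and $J[u]=(x,u,Du)$, $\zeta[u]=(u,Du)$. If neither $F$ nor $H$ depends on $y$, one may take $\zeta=p$ throughout instead. The coefficients are nonrandom and periodic in $x$. We always assume the following.

\begin{enumerate}
\item[\textbf{(H1)}] $F(t,J,M)$ is concave in the symmetric matrix $M$. There are $0<\lambda\le\Lambda$ such that, for $M'\ge0$,
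\[
\lambda\tr M'\le F(t,J,M+M')-F(t,J,M)\le\Lambda\tr M'.
\]
\item[\textbf{(H2)}] For every $L$ there is $C_L$ such that, for $|\zeta|,|\zeta'|\le L$,
\[
|F(t,J,M)-F(t',J',M)|\le C_L(1+|M|)(|t-t'|+|J-J'|).
\]
\item[\textbf{(H3)}] $H^1,\dots,H^m$ are $C^\infty$ functions of $J$, and $u_0\in C^3(\T^n)$ is nonrandom.
\end{enumerate}
For global existence only, we also assume one of the following. Derivatives of $F$ are understood almost everywhere.
\begin{enumerate}
\item[\textbf{(G1)}] $H$ depends only on $p$, and $|F_y|\le C$, $|F_x|\le C(\langle\zeta\rangle+|M|)$.
\item[\textbf{(G2)}] $H$ is a symbol of order one, that is,
$|\partial_x^\beta\partial_\zeta^{\beta'}H|\le C_{\beta\beta'}\langle\zeta\rangle^{1-|\beta'|}$
for all multi-indices. Moreover $|F_x|+\langle\zeta\rangle|F_\zeta|\le C(\langle\zeta\rangle+|M|)$.
\end{enumerate}

The It\^o drift of (1.3) is
\begin{equation}
\widehat F=F+\tfrac12\big[H^k_yH^k+H^k_p\cdot(H^k_x+pH^k_y+MH^k_p)\big]. \tag{2.1}
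\end{equation}
We abbreviate $\widehat F(t,J[u],D^2u)$ to $\widehat F[u]$.

\begin{definition}
A classical field is an adapted process with continuous paths in $C^{2,\alpha}(\T^n)$ for some $\alpha>0$. It is a classical solution of (1.3) if $u(0)=u_0$ and, for every $x$,
\[
du=\widehat F[u]\,dt+H^k(J[u])\,dB^k.
\]
The same terms are used on stochastic intervals.
\end{definition}

Let $\xi:[0,T]\to\R^m$ be continuous and piecewise smooth, with $\xi_t=0$ for $t\le0$. Put
\[
d(s,t)=\max\Big\{|\xi_t-\xi_s|,\ \Big|\int_s^t(\xi_r-\xi_s)\otimes d\xi_r\Big|^{1/2}\Big\},
\qquad
\|\xi\|_I=\sup\Big(\sum_i d(t_i,t_{i+1})^{5/2}\Big)^{2/5},
\]
where the supremum is over partitions of the interval $I$. By Chen's relation and Minkowski's inequality, $\|\xi\|_I$ is subadditive over adjacent intervals. It is at most the length of $\xi$ on $I$. For $\theta\in[2/5,1/2)$ let
\[
\Theta_\theta(\xi)=1+\sup_{s<t}\frac{d(s,t)}{(t-s)^\theta},
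\qquad\text{so that}\qquad \|\xi\|_I\le\Theta_\theta(\xi)|I|^\theta .
\]
Given $K\ge1$, call an integer $j\ge1$ \emph{good at $t$} if $\|\xi\|_{[t-4^{-j},t]}\le K2^{-j}$, and \emph{bad} otherwise. Set
\[
\nu_K(\xi)=\sup_{t\le T}\ \sup_{k\ge0}\big(\#\{j\le k:\ j\text{ is bad at }t\}-k/2\big)<\infty .
\]

The first tool is a basic estimate of rough path theory.

\begin{proposition}
Let $V_1,\dots,V_m$ be vector fields that are bounded with all their derivatives. Let $\Phi_{s,t}$ send the value at time $t$ of a solution of $\dot J=V_k(J)\dot\xi^k$ to its value at time $s$. There are $c_0,C_0>0$, depending only on the dimensions and on finitely many of these bounds, such that
\[
\|\Phi_{s,t}-\mathrm{id}\|_{C^2}\le C_0\|\xi\|_I
\qquad\text{whenever } s,t\in I\text{ and }\|\xi\|_I\le c_0 .
\]
\end{proposition}

This is Davie's estimate [13, Lemma 10.7], for $\xi$ and for its time reversal. It is applied to the system solved by $(\Phi,D\Phi,D^2\Phi)$, cut off where $|D\Phi-\mathrm{Id}|+|D^2\Phi|\ge1$.

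The second tool is the Evans--Krylov theorem [11], [17], [21]. Write $Q_r=[t_0-r^2,t_0]\times\bar B_r(x_0)$. Let $F_0(M)$ satisfy (H1) and $F_0(0)=0$. Then the equation $h_t=F_0(D^2h)$ in $Q_1$, with continuous data on the parabolic boundary, has a solution that is classical inside, and
\[
\|h\|_{C^{1+\bar\alpha/2,\,2+\bar\alpha}(Q_{1/2})}\le C\sup_{Q_1}|h| .
\]
Here $C$ and $\bar\alpha\in(0,1)$ depend only on $n,\lambda,\Lambda$. We use the following known consequence [5], [21], and recall its proof.

\begin{proposition}
Let $F_0$ be as above and $0<\alpha<\bar\alpha$. Let $w$ be continuous on $Q_r$, and smooth on each of finitely many closed time slabs covering $Q_r$. Suppose that $|Dw|\le\omega$ on $Q_r$ and that
\[
|w_t-F_0(D^2w)|\le b(\rho/r)^\alpha\quad\text{on }Q_\rho,\qquad 0<\rho\le r.
\]
Then $|D^2w(t_0,x_0)|\le C(\omega/r+b)$. On $B_r(x_0)$, the function $w(t_0,\cdot)$ differs from its second order Taylor polynomial at $x_0$ by at most $C(\omega/r+b)r^{-\alpha}|x-x_0|^{2+\alpha}$. Here $C=C(n,\lambda,\Lambda,\alpha)$.
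\end{proposition}

\begin{proof}
Normalize so that $(t_0,x_0)=(0,0)$, $r=1$, $\omega+b=1$ and $w(0,0)=0$. The maximum of $\pm w(t,x)-2|x|^2$ over $\bar B_1$ is attained inside the ball, so it increases at a bounded rate. It is within $1$ of $\pm w(t,0)$. Hence $|w|\le C$.

Suppose that a polynomial $q_i$ of parabolic degree two solves $q_t=F_0(D^2q)$, and that $|w-q_i|\le A\mu^{i(2+\alpha)}$ on $Q_{\mu^i}$. We start from $q_0=0$. Let $h$ solve the same equation in $Q_{\mu^i}$ with boundary values $w$. By comparison, $|w-h|\le\mu^{i(2+\alpha)}$. Let $q_{i+1}$ be the Taylor polynomial of $h$ at the origin. The Evans--Krylov estimate for $h-q_i$ gives
\[
|w-q_{i+1}|\le\big(1+C(A+1)\mu^{2+\bar\alpha}\big)\mu^{i(2+\alpha)}\quad\text{on }Q_{\mu^{i+1}} .
\]
The induction closes if $\mu$ is small and then $A$ is large. The coefficients of $q_i$ converge geometrically, which gives both assertions.
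\end{proof}

\section{A pathwise H\"older estimate for the gradient}

Fix $L>1+\max|\zeta[u_0]|$. Take a smooth function $0\le\phi_L(\zeta)\le1$, equal to $1$ for $|\zeta|\le L$ and to $0$ for $|\zeta|\ge2L$. Extend $F$ constantly in $t$ outside $[0,T]$, and let $F_\varepsilon$, $u_{0,\varepsilon}$ be mollifications in all variables, with $0<\varepsilon\le1$. The \emph{regularized problem} is
\begin{equation}
u_t=F(t,J[u],D^2u)+H^k(J[u])\dot\xi^k,\qquad u(0)=u_0, \tag{3.1}
\end{equation}
with $F,H,u_0$ replaced by
\[
\phi_LF_\varepsilon+(1-\phi_L)\lambda\tr M,\qquad \phi_LH,\qquad u_{0,\varepsilon}.
\]
In Sections 3 and 4, the letters $F,H,u_0$ denote these new data. They satisfy (H1), and $|F|+|F_t|+|F_J|\le C(1+|M|)$. Constants may depend on the original data, on $L$, and on the parameters $K,\alpha,\theta$. \emph{They never depend on $\varepsilon$ or $\xi$.}

Let $u$ solve (3.1) on $[0,T']$, $T'\le T$, and be smooth on each closed time interval on which $\xi$ is smooth. Where $|\zeta[u]|>2L$, the equation is the heat equation and $|\zeta[u]|^2$ is a subsolution. Thus $|\zeta[u]|\le2L$ everywhere.

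Write $J=J[u]$, $M=D^2u$ and $a=F_M(t,J,M)$, and introduce the linearized operator
\[
\cP=\partial_t-a^{ij}\partial_{ij}-(F_p+\dot\xi^kH^k_p)\cdot D .
\]
Differentiating (3.1) gives
\begin{equation}
\cP J=\dot\xi^kV_k(J)+E,\qquad |E|\le C(1+|M|), \tag{3.2}
\end{equation}
where
\begin{align*}
V_k&=\big(-H^k_p,\ \ H^k-p\cdot H^k_p,\ \ H^k_x+pH^k_y\big),\\
E&=\big(-F_p,\ \ F-\tr(aM)-p\cdot F_p,\ \ F_x+pF_y\big).
\end{align*}
For $t<0$ put $u=u_0$, $a=\lambda\,\mathrm{Id}$ and $\cP=\partial_t-\lambda\Delta$. Then (3.2) remains true, because $u_0$ is bounded in $C^3$. Let $\Phi$ be the flow of the fields $V_k$.

\begin{lemma}
Fix a time $s$ and put $Z(t,x)=(X,Y,P)(t,x)=\Phi_{s,t}(J(t,x))$. There is $\eta_0>0$ such that, at any time $t$ with $\|\Phi_{s,t}-\mathrm{id}\|_{C^2}\le\eta\le\eta_0$,
\begin{equation}
|Z-J|\le\eta,\quad |DZ-DJ|\le C\eta(1+|M|),\quad |\cP Z|\le C(1+|M|+\eta|M|^2). \tag{3.3}
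\end{equation}
Moreover, for $|p_0|\le4L$,
\begin{equation}
\cP|P-p_0|^2\le C-\tfrac\lambda2|M|^2. \tag{3.4}
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds are immediate, since $|DJ|\le C(1+|M|)$. The map $\Psi(t,\cdot)=\Phi_{s,t}$ is constant along trajectories, so $\partial_t\Psi+\dot\xi^kD\Psi\,V_k=0$. By (3.2) the terms containing $\dot\xi$ cancel, and
\[
\cP Z=D\Psi\,E-a^{ij}D^2\Psi[\partial_iJ,\partial_jJ].
\]
This gives the third bound. Finally,
\[
\cP|P-p_0|^2\le2(P-p_0)\cdot\cP P-2\lambda|DP|^2,
\qquad |DP|^2\ge\tfrac12|M|^2-C\eta^2(1+|M|)^2 .
\]
For small $\eta_0$, Young's inequality yields (3.4).
\end{proof}

Note that $x\mapsto X(t,x)$ is not required to be invertible. We also need an elementary form of the support theorem.

\begin{lemma}
Let $I_s$ be a continuous martingale in $\R^n$ with $I_0=0$ and $2\lambda\,\mathrm{Id}\le d\langle I\rangle_s/ds\le2\Lambda\,\mathrm{Id}$. Let $3r^2/4\le S\le r^2$, $|z|\le Ar$ and $0<\rho<1$. Then
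\[
\mathbb P\big(|I_s-sz/S|<\rho r\ \text{for all }s\le S\big)\ge c_*(n,\lambda,\Lambda,A,\rho)>0 .
\]
\end{lemma}

\begin{proof}
Scale to $r=1$ and let $g_s=\rho^2-|I_s-sz/S|^2$. While $g>0$, the drift of $g^2$ is at least $8\lambda(\rho^2-g)-Cg$, which is at least $-\mu g^2$ for a large constant $\mu$. So $e^{\mu s}g_s^2$ is a submartingale until $g$ vanishes, and $c_*=e^{-\mu}$ works.
\end{proof}

The next lemma is the main step. Fix $K\ge1$, put $K_1=C_0K$ and $A=4K_1+4$, and let
\[
Q^A_r=[t_0-r^2,t_0]\times\bar B_{Ar}(x_0),\qquad 0\le t_0\le T'.
\]

\begin{lemma}
There is $\delta\in(0,1/2)$ with the following property. Suppose that
\[
\|\xi\|_{[t_0-r^2,t_0]}\le Kr,\qquad r\le\delta\omega,\qquad \omega\le2L,
\]
and that $Du(Q^A_r)\subset\bar B_\omega(p_0)$. Then $Du(Q^A_{r/2})$ lies in a closed ball of radius $(1-\delta/4)\omega$.
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $\delta$. Put $t_*=t_0-r^2$ and $Z=\Phi_{t_*,t}(J)$, so that $Z=J$ at time $t_*$. If $\delta$ is small, Proposition 2 and Lemma 4 apply on $[t_*,t_0]$ with
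\[
\eta=K_1r\le K_1\delta\omega\le\omega/8 .
\]
Call $(t_1,x_1)\in Q^A_{r/2}$ \emph{extreme} if $|Du(t_1,x_1)-p_0|\ge(1-\delta)\omega$. If there is no such point, we are done. Otherwise fix one.

\emph{Step 1: the Hessian is small along the linearized diffusion.}
Let $S=t_1-t_*\in[3r^2/4,r^2]$. On an auxiliary probability space, with a Brownian motion $W$, solve
\[
d\chi_s=(F_p+\dot\xi^kH^k_p)\,ds+\sqrt{2a}\,dW_s,\qquad \chi_0=x_1,\qquad 0\le s\le S .
\]
The coefficients are evaluated at $(t_1-s,\chi_s)$, and the drift is zero at negative times. Put $I_s=\int_0^s\sqrt{2a}\,dW$. Let $\tau$ be the minimum of $S$ and the exit time of $\chi$ from $B_{Ar}(x_0)$. For a function $g(t,x)$ write $g_s=g(t_1-s,\chi_s)$. It\^o's formula reads
\begin{equation}
dg_s=-\cP g\,ds+Dg\cdot dI_s. \tag{3.5}
\end{equation}
Applied to $g=|P-p_0|^2$, together with (3.4), it gives
\[
\frac\lambda2\,\E\int_0^\tau|M|^2ds\le(\omega+\eta)^2-\big((1-\delta)\omega-\eta\big)^2+Cr^2\le C\delta\omega^2 .
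\]
Since $\tau\le r^2\le\delta^2\omega^2$, the Cauchy--Schwarz inequality and (3.3) yield
\begin{equation}
\E\int_0^\tau(1+|M|)^2ds\le C\delta\omega^2,\qquad
\E\int_0^\tau|\cP Z|\,ds\le C\sqrt\delta\,\omega r. \tag{3.6}
\end{equation}

\emph{Step 2: three quantities are almost constant.}
Let $P_0=P(t_1,x_1)$ and $\Sigma=Y-P_0\cdot X$. By (3.3),
\begin{gather*}
|DP|\le C(1+|M|),\qquad |DX-\mathrm{Id}|\le Cr(1+|M|),\\
|D\Sigma|\le|P-P_0|+Cr(1+|M|).
\end{gather*}
Use (3.5), (3.6) and the Burkholder--Davis--Gundy inequality, first for $P$ and then for $X$ and $\Sigma$. We get $\E\sup_{s\le\tau}|P_s-P_0|\le C\sqrt\delta\,\omega$, and then
\[
\E\sup_{s\le\tau}|X_s-X_0-I_s|\le C\sqrt\delta\,r,\qquad
\E|\Sigma_\tau-\Sigma_0|\le C\sqrt\delta\,\omega r .
\]
Set $\rho=1/56$. With probability at least $1-C\sqrt\delta$,
\begin{equation}
\sup_{s\le\tau}|X_s-X_0-I_s|\le\rho r,\qquad |\Sigma_\tau-\Sigma_0|\le\rho\omega r. \tag{3.7}
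\end{equation}

\emph{Step 3: $u(t_*,\cdot)$ is almost affine.}
Let $x\in\bar B_r(x_0)$. We have $|X_0-x_0|\le(A/2+K_1)r$, so Lemma 5 applies with $z=x-X_0$. Choose $\delta$ so that $C\sqrt\delta<c_*$. Then the event in Lemma 5 intersects the event (3.7).

On the intersection, and for $s\le\tau$, the point $X_s$ stays within $2\rho r$ of the segment from $X_0$ to $x$. Since $|\chi_s-X_s|\le K_1r$,
\[
|\chi_s-x_0|\le(A/2+2K_1+2\rho)r<Ar .
\]
Hence $\tau=S$. At that moment $Z=J$, so $x'=\chi_S$ satisfies
\[
|x'-x|\le2\rho r,\qquad |u(t_*,x')-P_0\cdot x'-\Sigma_0|\le\rho\omega r .
\]
Also $|Du-P_0|\le3\omega$ on $Q^A_r$. We obtain the deterministic bound
\begin{equation}
|u(t_*,x)-P_0\cdot x-\Sigma_0|\le7\rho\omega r\qquad\text{for all }x\in\bar B_r(x_0). \tag{3.8}
\end{equation}

\emph{Step 4: shrinking the ball.}
By (3.8), the slopes $P_0$ belonging to two extreme points differ by at most $14\rho\omega=\omega/4$. So the values of $Du$ at two extreme points differ by at most $\omega/4+2\eta\le\omega/2$. Let $p_1$ be one such value, and put $p_0'=(1-\delta/2)p_0+(\delta/2)p_1$. At an extreme point,
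\[
|Du-p_0'|\le(1-\delta/2)\omega+\delta\omega/4=(1-\delta/4)\omega .
\]
At every other point of $Q^A_{r/2}$ we have $|Du-p_0'|\le(1-\delta)\omega+\delta\omega/2$.
\end{proof}

\begin{theorem}[\textbf{Gradient estimate}]
For every $K\ge1$ there are $\gamma\in(0,1/2]$ and $C$, independent of $\xi$ and $\varepsilon$, such that solutions of (3.1) satisfy
\[
|Du(t,x)-Du(t_0,x_0)|\le C\big(4^{\nu_K(\xi)}\rho\big)^\gamma
\qquad\text{for }(t,x)\in Q_\rho,\ \rho>0 .
\]
\end{theorem}

\begin{proof}
Fix $j_0\ge1$ with $2^{-j_0}\le2L\delta$. For $j\ge j_0$, let $\omega_j$ be the larger of $2^{-j}/\delta$ and the least radius of a closed ball containing $Du(Q^A_{2^{-j}})$. This sequence is nonincreasing and bounded by $2L$. By Lemma 6, $\omega_{j+1}\le(1-\delta/4)\omega_j$ whenever $j$ is good at $t_0$.

At least $k/2-\nu_K(\xi)-j_0$ indices in $[j_0,k)$ are good. Defining $\gamma$ by $4^{-\gamma}=1-\delta/4$, we get $\omega_k\le C(4^{\nu_K(\xi)}2^{-k})^\gamma$. This proves the claim for $\rho\le2^{-j_0}$. For larger $\rho$ it follows from $|Du|\le2L$.
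\end{proof}

Concavity of $F$ was not used in this section.

\section{A pathwise estimate for the second derivatives}

\begin{theorem}[\textbf{Hessian estimate}]
Let $K\ge1$, let $\gamma$ be as in Theorem 7, and let $0<\alpha<\bar\alpha$. Choose $\theta\in[2/5,1/2)$ with $2\theta\ge\alpha$ and $1/(2\theta)\le1+\gamma/2$. Then (3.1) has a solution on $[0,T]$, and
\begin{equation}
\sup_t\|u(t)\|_{C^{2,\alpha}}+\sup_{s<t}\frac{\|u(t)-u(s)\|_\infty}{(t-s)^\theta}
\le C\,2^{16\nu_K(\xi)}\,\Theta_\theta(\xi)^{20/\gamma}. \tag{4.1}
\end{equation}
\end{theorem}

\begin{proof}
First consider a solution on $[0,T']$, as in Section 3. Write $\nu=\nu_K(\xi)$, $\Theta=\Theta_\theta(\xi)$ and $R=1+\sup|D^2u|<\infty$. Define $r\in(0,1)$ by
\[
R\,\Theta\,r^{2\theta}=\sigma,
\]
where $\sigma\in(0,1)$ is a small constant to be chosen. Constants without the subscript $\sigma$ are independent of it until it is fixed.

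\emph{Step 1: removing the noise.}
Fix $(t_0,x_0)$ and let $Z=(X,Y,P)=\Phi_{t_0,t}(J)$. For $t_0-\rho^2\le t\le t_0$ and $\rho\le r$, Lemma 4 holds with $\eta=C_0\Theta\rho^{2\theta}\le C_0\sigma/R$. Thus $|DX-\mathrm{Id}|\le C\sigma\le1/2$, and $X(t,\cdot)$ is a diffeomorphism of $\R^n$. Define $\tilde u$ by
\[
\tilde u(t,X(t,x))=Y(t,x),\qquad\text{so that}\qquad \tilde u(t_0,\cdot)=u(t_0,\cdot).
\]

Consider the form $\vartheta=dy-p\cdot dx$. Direct calculation gives $\vartheta(V_k)=H^k$, and the Lie derivative of $\vartheta$ along $V_k$ is $H^k_y\vartheta$. Therefore $\Phi_{t_0,t}^*\vartheta=\kappa\vartheta$ for a scalar function $\kappa$. Evaluating on $\partial_y$ shows that $|\kappa-1|\le C\eta$ at the points $J(t,x)$.

Since $\vartheta(\partial_iJ)=0$, we have $\partial_iY=P\cdot\partial_iX$, that is, $D\tilde u(t,X)=P$. Since $\partial_tZ=D\Phi_{t_0,t}(\partial_tJ-\dot\xi^kV_k)$, we have for $t>0$
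\[
\tilde u_t(t,X)=\vartheta(\partial_tZ)=\kappa\,(u_t-H^k\dot\xi^k)=\kappa\,F(t,J,M).
\]
Finally $D^2\tilde u(t,X)=DP\,(DX)^{-1}$, so (3.3) gives
\begin{equation}
|D^2\tilde u(t,X)-M(t,x)|\le C\eta R^2. \tag{4.2}
\end{equation}
In particular $|\tilde u_t|+|D^2\tilde u|\le CR$. By interpolation,
\[
\|D\tilde u(t)-D\tilde u(t_0)\|_\infty\le CR\,|t-t_0|^{1/2}.
\]

\emph{Step 2: freezing the coefficients.}
Let $J_0=J(t_0,x_0)$ and $F_1=F(t_0,J_0,\cdot)$. If $(t,X)\in Q_\rho$, the preceding bounds give $|J(t,x)-J_0|\le\eta+CR\rho$. Combining this with (4.2), we find for $t>0$
\begin{equation}
|\tilde u_t-F_1(D^2\tilde u)|\le CR^2\Theta\rho^{2\theta}\le C\sigma R\,(\rho/r)^\alpha\quad\text{on }Q_\rho. \tag{4.3}
\end{equation}
If $Q_r$ contains negative times, replace $\tilde u$ by $\tilde u+\min(t,0)F_1(D^2u_0(x_0))$. For $t<0$ the left side of (4.3) is then
$|F_1(D^2u_0(x_0))-F_1(D^2\tilde u)|$. By (4.2) and the $C^3$ bound on $u_0$, this is at most $C(\eta R^2+\rho)$. So (4.3) holds throughout $Q_\rho$.

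If $(t,X)\in Q_r$, then $|x-x_0|\le r+C_0\Theta r^{2\theta}\le C/R$ and $|t-t_0|^{1/2}\le1/R$. Theorem 7 therefore gives
\[
|D\tilde u-Du(t_0,x_0)|\le\omega:=C(4^\nu/R)^\gamma\quad\text{on }Q_r .
\]
Put $\bar R=16^\nu\Theta^{4/\gamma}$. Since $1/r\le(R\Theta/\sigma)^{1+\gamma/2}$,
\[
\omega/r\le C_\sigma4^{\gamma\nu}\Theta^2R^{1-\gamma/2}=C_\sigma\bar R^{\gamma/2}R^{1-\gamma/2}.
\]

\emph{Step 3: closing the estimate.}
Apply Proposition 3, with $F_0=F_1-F_1(0)$, to $w=\tilde u-Du(t_0,x_0)\cdot x-tF_1(0)$. Taking the supremum over $(t_0,x_0)$ gives
\[
R\le1+C\sigma R+C_\sigma\bar R^{\gamma/2}R^{1-\gamma/2}.
\]
Fix $\sigma$ so small that $C\sigma\le1/2$. Then $R\le C\bar R$. The Taylor remainder bound of Proposition 3 holds at every $x_0$, so
\[
[D^2u(t_0)]_{C^\alpha}\le C\bar R\,r^{-\alpha}\le C\bar R^2\Theta .
\]
For $0\le t_0-t\le r^2$ and $t\ge0$, we have $\|u(t)-\tilde u(t)\|_\infty\le C\Theta(t_0-t)^\theta$. Hence
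\[
\|u(t)-u(t_0)\|_\infty\le CR\Theta(t_0-t)^\theta .
\]
A longer interval is covered by at most $1+T/r^2\le C(R\Theta)^3$ such steps. The left side of (4.1) is thus at most $C(\bar R\Theta)^4$, which proves (4.1) on $[0,T']$.

On each interval where $\xi$ is smooth, (3.1) is a smooth uniformly parabolic equation and has a smooth solution for a short time. By (4.1) and interpolation, $D^2u$ stays H\"older continuous in $(t,x)$. Schauder estimates then bound all higher derivatives, so the solution extends to $[0,T]$.
\end{proof}

\section{Classical solutions of the stochastic equation}

We return to the original $F,H,u_0$. Extending $F$ in time, we may assume that $T$ is an integer. Let $B^N$ be the piecewise linear interpolation of $B$ with mesh $4^{-N}$. For each $\theta\in[2/5,1/2)$,
\begin{equation}
\sup_N\Theta_\theta(B^N)\ \text{has Gaussian tails}; \tag{5.1}
\end{equation}
see [13, Theorem 13.19]. Brownian paths are not $1/2$-H\"older continuous, but they have enough good scales at every time.

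\begin{lemma}
For every $q<\infty$ there is $K$ such that $\sup_N\E\,2^{q\nu_K(B^N)}<\infty$.
\end{lemma}

\begin{proof}
Let $1\le k\le N$, and round $t$ up to $\bar t\in4^{-k}\mathbb Z$. Put
\[
I_i=[\bar t-2\cdot4^{-i},\ \bar t-2\cdot4^{-i-1}]\quad(1\le i<k),\qquad I_k=[\bar t-2\cdot4^{-k},\ \bar t\,].
\]
These intervals do not overlap, and their endpoints lie on the interpolation grid. So the variables $\kappa_i=2^i\|B^N\|_{I_i}$ are independent. By scaling and (5.1), $\E e^{\kappa_i}\le e^{C_1}$ with $C_1=C_1(m)$. Subadditivity gives
\[
\sum_{j\le k}2^j\|B^N\|_{[t-4^{-j},t]}\le\sum_{j\le k}\sum_{i=j}^k2^{j-i}\kappa_i\le2\sum_{i\le k}\kappa_i .
\]
Let $\Omega_k$ be the event that, for some $t$, more than $k/4$ of the indices $j\le k$ are bad. On $\Omega_k$ we have $\sum_i\kappa_i>Kk/8$ for some $\bar t$. Hence
\[
\mathbb P(\Omega_k)\le(T4^k+1)\,e^{(C_1-K/8)k}.
\]
Let $k_*$ be the largest $k\le N$ for which $\Omega_k$ occurs, or $0$ if there is none. For large $K$, $\E\,2^{qk_*}$ is bounded in $N$. For every $t$ and $k\le N$, at most $k/4+k_*$ indices $j\le k$ are bad.

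An index $j>N$ can be bad only if $2^j<\max|\dot B^N|$. There are at most $N/4+\log_2^+(2^{-5N/4}\max|\dot B^N|)$ such indices. Consequently
\[
\nu_K(B^N)\le k_*+\log_2^+\big(2^{-5N/4}\max|\dot B^N|\big).
\]
Now $2^{-N}\max|\dot B^N|$ is the largest of the norms of $T4^N$ standard Gaussian vectors. So every moment of $2^{-5N/4}\max|\dot B^N|$ is bounded in $N$. Apply the Cauchy--Schwarz inequality, with $K$ chosen for $2q$.
\end{proof}

\begin{lemma}[\textbf{Comparison}]
Let $u,u'$ be classical fields. Suppose that, up to a stopping time and for almost every $x$,
\[
du=\phi\,dt+H^k(J[u])\,dB^k,\qquad du'=\phi'\,dt+H^k(J[u'])\,dB^k .
\]
Here $\phi,\phi'$ are progressively measurable and almost surely bounded, with $\phi\le\widehat F[u]$ and $\phi'\ge\widehat F[u']$ almost everywhere. If $u(0)\le u'(0)$, then $u\le u'$ up to that stopping time.
\end{lemma}

\begin{proof}
By stopping, assume that $u,u'$ are bounded in some $C^{2,\alpha}$ by a constant. For $z=u-u'$ write
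\[
H^k(J[u])-H^k(J[u'])=b^k\cdot Dz+c^kz .
\]
Here $b^k$ and $c^k$ are the averages of $H^k_p$ and $H^k_y$ on the segment between the two jets. They are bounded in $C^{1,\alpha}$, and we set them to zero after the stopping time. By (H1), (H2) and (2.1),
\begin{equation}
\phi-\phi'\le\Lambda\tr(D^2z)^++\tfrac12\,b^k\cdot D^2z\,b^k+C(|z|+|Dz|). \tag{5.2}
\end{equation}

We first remove $c^k$. Choose a constant $\mu$ with $2\mu\,\mathrm{Id}-b^k\otimes b^k\ge\mathrm{Id}$, and solve
\[
d\psi=\mu\Delta\psi\,dt+(b^k\cdot D\psi+c^k)\,dB^k,\qquad\psi(0)=0 .
\]
For $b^k,c^k$ bounded in $C^{1,\alpha}$, the Schauder theorem of Du and Liu [10] gives a unique solution such that $\psi,D\psi,D^2\psi$ are H\"older continuous in $(t,x)$, with exponents $(\alpha/2,\alpha)$, as functions with values in any $L^q(\Omega)$, $2\le q<\infty$. Thus $\psi$ is periodic and, by Kolmogorov's criterion, has continuous paths in $C^2(\T^n)$. Stop again so that it is bounded there.

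By It\^o's formula, $w=e^{-\psi}z$ satisfies $dw=\beta\,dt+b^k\cdot Dw\,dB^k$. The drift $\beta$ is bounded above by the right side of (5.2), with $w$ in place of $z$ and a larger $C$.

Let $m_j=j^{-1}\log\int_{\T^n}e^{jw}dx$, and let $\pi_j$ be the probability measure proportional to $e^{jw}dx$. Then
\[
dm_j\le\int\Big(\beta+\frac j2\sum_k(b^k\cdot Dw)^2\Big)d\pi_j\,dt+\int b^k\cdot Dw\,d\pi_j\,dB^k .
\]
Integration by parts gives
\[
j\int\sum_k(b^k\cdot Dw)^2d\pi_j=-\int\operatorname{div}\big((b^k\cdot Dw)\,b^k\big)\,d\pi_j .
\]
The terms $b^k\cdot D^2w\,b^k$ therefore cancel, and the drift of $m_j$ is at most
\[
\int\big(\Lambda\tr(D^2w)^++C|Dw|+C|w|\big)\,d\pi_j .
\]
As $j\to\infty$, $m_j$ tends to $m_\infty=\max_xw$. The measure $\pi_j$ concentrates on the maximum points of $w$, where $Dw=0$ and $D^2w\le0$. Dominated convergence, in both integrals, gives
\[
m_\infty(t)\le m_\infty(s)+C\int_s^t|m_\infty(r)|\,dr\qquad(s<t).
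\]
Since $m_\infty$ is continuous and $m_\infty(0)\le0$, Gronwall's lemma yields $m_\infty\le0$.
\end{proof}

\begin{lemma}
Assume (G1) or (G2). There is a nondecreasing function $\Xi$, independent of $L$ and $\varepsilon$, with the following property. If $\Theta=\Theta_{2/5}(\xi)$ and $L>\Xi(\Theta)$, then the solution of (3.1) satisfies $|\zeta[u]|\le\Xi(\Theta)$ on $[0,T]$.
\end{lemma}

\begin{proof}
It suffices to prove the bound until $\max|\zeta[u]|$ reaches $L$. Until then the truncation plays no role. The mollified coefficients satisfy the growth conditions uniformly in $\varepsilon$. In this proof no constant depends on $L$.

Assume (G1). At a spatial maximum of $\pm u$ we have $Du=0$, and hence
\[
\pm\partial_t\big(u-H^k(0)\xi^k\big)\le C(1+|u|).
\]
So $\|u\|_\infty\le C(1+\|\xi\|_\infty)$. Next,
\[
\cP|Du|^2\le2Du\cdot(F_x+F_yDu)-2\lambda|M|^2\le C(1+u^2+|Du|^2),
\]
and the maximum principle bounds $Du$.

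Assume (G2), and suppose that $\max|\zeta[u(s)]|\le\ell$ with $\ell\ge1$. The function $u/\ell$ solves the equation with coefficients
\[
\ell^{-1}F_\varepsilon(t,x,\ell\zeta,\ell M),\qquad \ell^{-1}H(x,\ell\zeta).
\]
On the shell $1/2\le|\zeta|\le3$, the constant in (3.2) and all derivatives of the corresponding fields $V_k$ are bounded uniformly in $\ell$. Multiply these fields by a fixed cutoff, supported in the shell and equal to $1$ for $1\le|\zeta|\le2$. Let $\Phi$ be their flow, and put $(X,Y,P)=\Phi_{s,t}(J[u/\ell])$.

The calculation in Lemma 4 is pointwise, so it applies wherever $1\le|\zeta[u/\ell]|\le2$. Let $g=Y^2+|P|^2$, omitting $Y$ if $\zeta=p$. By (3.3) and (3.4), $\cP g\le C_2$ at such points, provided that $0\le t-s\le c\,\Theta^{-5/2}$ with $c$ small. We may also assume that $\eta\le1/4$ and $2C_2c\le1$.

Every point with $2\le g\le3$ is of this kind, and $g\le1$ at time $s$. At a first point where $g=2+2C_2(t-s)$ we would have $\cP g\ge2C_2$, which is impossible. So $g\le3$, and $|\zeta[u]|\le2\ell$ on this time interval. Iterating gives the lemma with $\Xi(\Theta)=C\exp(C\Theta^{5/2})$.
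\end{proof}

We can now prove the main result.

\begin{theorem}[\textbf{Stochastic Evans--Krylov theorem}]
Assume (H1)--(H3), and let $\bar\alpha=\bar\alpha(n,\lambda,\Lambda)$ be the Evans--Krylov exponent of Section 2.
\begin{enumerate}
\item[(i)] There are a stopping time $\tau$ with values in $(0,T]\cup\{\infty\}$ and a classical solution $u$ of (1.3) on $[0,T]\cap[0,\tau)$ such that
\[
\limsup_{t\uparrow\tau}\|u(t)\|_{C^1}=\infty\qquad\text{on }\{\tau\le T\}.
\]
Any two classical solutions agree on their common interval.
\item[(ii)] Let $\tau_L$ be the first time at which $\max|\zeta[u]|\ge L$. For all $L$, all $0<\alpha<\bar\alpha$ and all $1\le q<\infty$,
\[
\E\sup_{t\le\tau_L\wedge T}\|u(t)\|_{C^{2,\alpha}}^q<\infty .
\]
\item[(iii)] Under (G1) or (G2), $\tau=\infty$ almost surely. Thus $u\in C([0,T];C^{2,\alpha}(\T^n))$ almost surely, for every $\alpha<\bar\alpha$.
\end{enumerate}
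\end{theorem}

\begin{proof}
Uniqueness follows from Lemma 10.

\emph{Step 1: the truncated equation.}
Fix a large $L$. In this step $F$ and $H$ denote the truncated but unmollified coefficients, which satisfy (H1)--(H3). Let $u^N$ solve (3.1) with $\xi=B^N$ and $\varepsilon=\varepsilon_N\to0$, and let $F_N$ be its drift operator.

Given $q$ and $\alpha$, choose $K$ from Lemma 9 for the exponent $32q$. Then choose $\gamma$ and $\theta$ as in Theorem 8. This order of choices is possible because the number $16$ in (4.1) does not depend on $K$. By (5.1), the left side of (4.1) for $u^N$ is bounded in $L^q(\Omega)$, uniformly in $N$. In particular the laws of $u^N$ are tight in $C([0,T];C^2(\T^n))$.

For a smooth test function $\varphi$, define continuous functionals on $C^2$ by
\[
A^k(u)=\int\varphi\,H^k(J[u])\,dx,\qquad
A^{kl}(u)=\int\varphi\,\big(H^k_yH^l+H^k_p\cdot D(H^l(J[u]))\big)\,dx .
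\]
By (2.1), $\frac12A^{kk}=\int\varphi(\widehat F-F)\,dx$. Integration by parts gives
\[
\frac d{dt}A^k(u^N)=\int\big(\varphi H^k_y-\operatorname{div}(\varphi H^k_p(J[u^N]))\big)F_N\,dx+A^{kl}(u^N)\dot B^{N,l}.
\]
The first term is at most $CR_N^2$ in absolute value, where $R_N=1+\sup_t\|u^N(t)\|_{C^2}$. On a grid interval $[t_i,t_{i+1}]$ of length $h=4^{-N}$, with increment $\Delta B$, we therefore have
\begin{align*}
\int_{t_i}^{t_{i+1}}A^k(u^N)\dot B^{N,k}dt
={}&A^k(u^N(t_i))\Delta B^k+\tfrac12A^{kl}(u^N(t_i))\Delta B^k\Delta B^l\\
&+O\big(hR_N^2|\Delta B|+\varpi_N|\Delta B|^2\big).
\end{align*}
Here $\varpi_N$ is the largest oscillation of the $A^{kl}(u^N)$ on a grid interval. By tightness, $\varpi_N\to0$ in probability, and so does the sum of the error terms.

Since $u^N(t_i)$ depends only on $B$ up to time $t_i$, replacing $\Delta B^k\Delta B^l$ by $h\delta_{kl}$ changes the sum by a martingale that tends to zero in $L^2$. Let $\underline s$ be the grid point preceding $s$. We conclude that
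\[
\int\varphi\,(u^N(t)-u_0)\,dx-\int_0^t\!\!\int\varphi\,\widehat F[u^N]\,dx\,ds-\int_0^tA^k(u^N(\underline s))\,dB^k_s\longrightarrow0
\]
in probability.

Let $(u,u',B)$ be a limit in law of $(u^N,u^{N'},B)$ along any two subsequences. Up to time $t$, $u^N$ depends only on $B$ up to time $t+4^{-N}$. So the limit $B$ is a Brownian motion for the filtration generated by the triple. By the last display and Fatou's lemma, $u$ and $u'$ are classical solutions of the truncated equation. They coincide by Lemma 10.

The Gy\"ongy--Krylov lemma [15, Lemma 1.1] says that a tight sequence in a Polish space converges in probability if all such joint limits lie on the diagonal. So $u^N$ converges in probability, on the original space, to a classical solution $u_L$ of the truncated equation. Fatou's lemma gives $\E\sup_t\|u_L(t)\|^q_{C^{2,\alpha}}<\infty$.

\emph{Step 2: removing the truncation.}
Let $\tau_L$ be the first time at which $\max|\zeta[u_L]|\ge L$, with $\tau_L=\infty$ if there is none in $[0,T]$. Up to $\tau_L$, the field $u_L$ solves (1.3). By Lemma 10 these solutions are consistent as $L$ increases. They define $u$ up to $\tau=\sup_L\tau_L$, and (i) and (ii) follow.

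Under (G1) or (G2), Lemma 11 shows that $\tau_L=\infty$ on the event
$\{\Xi(\sup_N\Theta_{2/5}(B^N))<L\}$. By (5.1), these events increase to a set of full probability. This proves (iii).
\end{proof}

\begin{remark}
The theorem also holds for $F$ convex in $M$, by passing to $-u$. Under (G1) with $H(0)=0$, the bound in Lemma 11 does not depend on $\xi$. In that case $\sup_{t\le T}\|u(t)\|_{C^{2,\alpha}}$ has moments of all orders.
\end{remark}

\section{Applications to optimal control of stochastic partial differential equations}

We return to (1.1), with a nonrandom $u_0\in C^3(\T^n)$, and make the following assumptions.
\begin{enumerate}
\item[\textbf{(A1)}] $U$ is a compact metric space, and $a$ and $f$ are continuous and periodic in $x$. Uniformly in $v$, the symmetric matrix $a$ is Lipschitz in $(t,x)$, and $f$ is locally Lipschitz in $(t,J)$ with $|f_\zeta|\le C$ and $|f_t|+|f_x|\le C\langle\zeta\rangle$.
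\item[\textbf{(A2)}] $G$ is smooth and periodic in $x$. It either depends only on $p$ or is a symbol of order one. For some $\lambda>0$,
\[
a(t,x,v)-\tfrac12\,G^k_p(J)\otimes G^k_p(J)\ge\lambda\,\mathrm{Id}.
\]
\end{enumerate}
As before, one may take $\zeta=p$ if $f$ and $G$ do not depend on $y$. In contrast with [22], the control may depend on $x$ and $U$ need not be convex. On the other hand, we require uniform parabolicity, and the noise is not controlled.

An \emph{admissible pair} $(v,u)$ consists of a progressively measurable $U$-valued field $v(t,x)$ and a classical field $u$, with $u(0)=u_0$, that satisfy (1.1) for almost every $x$. Its cost is
\[
\mathcal J(v,u)=\E\Big[\int_0^T\!\!\int_{\T^n}l(t,x,u(t,x))\,dx\,dt+\Gamma(u(T,x_*))\Big].
\]
Here $x_*\in\T^n$, the function $l$ is bounded, continuous and strictly increasing in its last argument, and $\Gamma$ is bounded and nondecreasing. Any price for using the control enters through $f$. Define the Hamiltonian
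\[
\mathcal H(t,J,M,v)=\tr\big(a(t,x,v)M\big)+f(t,J,v).
\]

\begin{theorem}[\textbf{Existence and minimum principle}]
Assume (A1) and (A2). Then (1.2) has a unique classical solution $\bar u$ on $[0,T]$, and the following hold.
\begin{enumerate}
\item[(i)] Every admissible pair satisfies $u\ge\bar u$ on $[0,T]\times\T^n$, almost surely.
\item[(ii)] There is a Borel function $\hat v$ such that $\bar v=\hat v(t,J[\bar u],D^2\bar u)$ and $\bar u$ form an optimal pair.
\item[(iii)] An admissible pair is optimal if and only if, for almost every $(t,x)$, almost surely,
\begin{equation}
\mathcal H(t,J[u],D^2u,v(t,x))=\min_{v'\in U}\mathcal H(t,J[u],D^2u,v'). \tag{6.1}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $H=G$ and $\widehat F=\min_v\mathcal H$, and define $F$ by (2.1). Then $F$ is a minimum of affine functions of $M$ with slopes $a-\frac12G^k_p\otimes G^k_p$. So (H1) holds, and (H2) follows from (A1).

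If $G=G(p)$, the correction in (2.1) is independent of $(x,y)$, and (G1) holds. If $G$ is a symbol of order one, then $G_p$ and $G_y$ are symbols of order zero, and (G2) holds. Theorem 12 gives $\bar u$.

The drift of an admissible state is at least $\widehat F[u]$, so Lemma 10 gives (i). Since $U$ is compact and $\mathcal H$ is continuous, there is a Borel minimizer $\hat v$. The pair $(\bar v,\bar u)$ is admissible by (1.2), and optimal by (i).

If (6.1) holds, then $u$ solves (1.2), so $u=\bar u$ and the pair is optimal. Conversely, optimality, (i) and the strict monotonicity of $l$ force $u=\bar u$. The drifts of these two processes then agree, which is (6.1).
\end{proof}

\section{Examples}

\subsection{Example 1}

Let $h$ be smooth on $\T^n$ with $|h|\le1$, let $U=\{1,2\}$, and consider
\[
du=v(t,x)\,\Delta u\,dt+h(x)\sqrt{1+|Du|^2}\,dB .
\]
With $\zeta=p$, the noise is a symbol of order one, and (A2) holds with $\lambda=1/2$. By Theorem 14, the equation
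\[
d\bar u=\min\{\Delta\bar u,\,2\Delta\bar u\}\,dt+h(x)\sqrt{1+|D\bar u|^2}\,dB
\]
has a global classical solution for every $u_0\in C^3(\T^n)$. An optimal control equals $1$ where $\Delta\bar u\ge0$ and $2$ elsewhere.

\subsection{Example 2}

If $m=1$ and $K\ge\max\{1,[\xi]_{C^{1/2}}\}$, then $\nu_K(\xi)=0$. So Theorems 7 and 8 are uniform over paths in a bounded subset of $C^{1/2}$. We show that this is false for $C^\beta$ whenever $0<\beta<1/2$.

Let $n=1$ and $k(t)=(T-t)^{\beta-1}$. Consider
\[
u_t=u_{xx}+\tfrac12u_x^2\,\dot\xi,\qquad \dot\xi=6k,\qquad u(0,x)=-\mu\cos x .
\]
The path $\xi$ belongs to $C^\beta[0,T]$. The solution is smooth for $t<T$, and $|u|,|u_x|\le\mu$. By symmetry, $w=u_x$ vanishes at $x=0$ and $x=\pi$. It solves $w_t=w_{xx}+6k\,ww_x$. On $[0,\pi]$ put
\[
\underline w=A(t)\tanh(kx)-\frac x\pi,\qquad
A(t)=\exp\Big(-\int_0^t\Big[4k+\frac14\Big(\frac{k'}{k^2}\Big)^2\Big]ds\Big).
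\]
We have $k'/k^2=(1-\beta)(T-t)^{-\beta}$, which is square integrable because $\beta<1/2$. Choose $T$ so small that $1/2\le A\le1$.

Write $z=kx$. Using $A\ge1/2$ and $z/\cosh^2z\le\tanh z$, we obtain
\[
\underline w_{xx}+6k\,\underline w\,\underline w_x\ge A\tanh z\,\Big(\frac{k^2}{\cosh^2z}-4k\Big).
\]
Young's inequality and $z\le\sinh z$ give
\[
\underline w_t=A\tanh z\,\Big(\frac{A'}A+\frac{k'}k\,\frac z{\sinh z\cosh z}\Big)
\le A\tanh z\,\Big(\frac{k^2}{\cosh^2z}-4k\Big).
\]
So $\underline w$ is a subsolution. It is nonpositive at $x=0$ and $x=\pi$, and $\underline w(0,x)\le\mu\sin x$ if $\mu$ is large. Hence $w\ge\underline w$, and
\[
\liminf_{t\uparrow T}\big[u_x(t,1/k(t))-u_x(t,0)\big]\ge\tfrac12\tanh1>0,
\]
although $1/k(t)\to0$. Stopping $\xi$ before $T$ thus gives piecewise smooth paths, bounded in $C^\beta$, whose solutions are bounded in $C^1$ but whose gradients have no common modulus of continuity.

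\end{document}
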